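\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\zz}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Retail energy pricing with finitely many customers:
three small-cost laws and a fractal free boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Basei's impulse control model of an energy retailer, the market share is linear in the price spread, and for a small intervention cost $c$ the continuation region is an interval with length of order $c^{1/4}$. A linear share is the limit of $N$ customers with independent uniform reservation spreads. We study the finite market, with the reservation spreads known to the retailer. For $c=N^{-a}$ and $N\to\infty$, the measure of the continuation region is of order $c^{1/4}$ if $0<a<4/3$, of order $N^{1/5}c^{2/5}$ if $4/3<a<3$, and of order $c^{1/3}$ if $a>3$. In the first and last regimes the region is an interval with high probability. In the middle regime the limit problem is random, and with positive probability its free boundary has Hausdorff dimension $d=1/2-2\theta>0$, where $\theta$ is the persistence exponent of twice-integrated Brownian motion. In that regime, with probability bounded away from zero, the continuation region of the finite market has $(N^3c)^{2d/5+o(1)}$ components.
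\end{abstract}

\section{Introduction}

An energy retailer earns the spread between the price he charges and a fluctuating wholesale price. A wider spread drives customers away, and each revision of the price has a cost. Basei \cite{Basei} models this as an impulse control problem, with a Brownian spread, a fixed cost $c$ and a market share $\Phi$ that decreases linearly on an interval $[0,\Delta]$. For small $c$ he proves that the retailer should wait as long as the spread stays in an interval, whose length is asymptotically proportional to $\sqrt[4]{c}$.

A linear market share describes a continuum of customers, each of whom buys when the spread is below a personal reservation level, these levels being uniformly distributed. As $c$ decreases, the continuation region covers fewer and fewer reservation levels, so the continuum description must eventually fail. In this paper we ask how many customers the fourth-root law needs, and what replaces it when there are not enough of them.

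\vspace{0.4cm}

Let $U_1,\dots,U_N$ be independent and uniform on $[0,\Delta]$, and let $\Phi_N(x)$ be the fraction of the $U_i$ that are at least $x$. The retailer knows the $U_i$ and solves
\begin{equation}\label{intro1}
\sup_{u}\ \ee_x\bigg[\int_0^\infty e^{-\rho t}\big(X_t\Phi_N(X_t)-b\Phi_N(X_t)^2\big)dt-\sum_k e^{-\rho\tau_k}c\bigg],
\end{equation}
where $X$ is a scaled Brownian motion, shifted by the control $u$ at the times $\tau_k$. This is the problem of \cite{Basei} with $\Phi_N$ in place of $\Phi$. Let $\cc_N$ be its continuation region. Theorem \ref{thm:laws} shows in particular that, for $c=N^{-a}$ and $N\to\infty$,
\begin{equation}\label{intro2}
|\cc_N|\ \text{ is of order }\
\begin{cases}
c^{1/4}, & 0<a<4/3,\\
N^{1/5}c^{2/5}, & 4/3<a<3,\\
c^{1/3}, & a>3.
\end{cases}
\end{equation}
In the first and third cases $\cc_N$ is an interval with high probability, and the constant is deterministic and explicit. In the second case the rescaled measure converges in law. The limit is determined by an obstacle problem whose running loss is a two-sided Bessel process of dimension three. In each case we also find the asymptotic loss of value due to $c$.

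We then turn to the shape of the region in the middle regime. The set where the payoff exceeds a given level is very irregular there. Waiting fills most of its gaps, and one might expect finitely many intervals to remain in the limit. Theorem \ref{thm:fractal} shows that this can fail. The boundary of the limit region almost surely has Hausdorff dimension at most
\begin{equation}\label{intro3}
d=\frac12-2\theta,
\end{equation}
with equality on an event of positive probability. Here $\theta$ is the persistence exponent of twice-integrated Brownian motion, and $0.015<d\le 0.125$. In the finite market, the number of components is at most $(N^3c)^{2d/5+o(1)}$ with high probability, and it attains this order with probability bounded away from zero. The probability of a single component is also bounded away from zero.

\vspace{0.4cm}

Fourth-root laws for fixed adjustment costs go back to Barro \cite{Barro} and Dixit \cite{Dixit}. Altarovici et al.~\cite{AMS} prove such a law in portfolio choice, and Cai et al.~\cite{CRT} obtain asymptotic lower bounds for general tracking problems with homogeneous penalties. In these works the loss has a deterministic power shape near its minimum. Competition between energy retailers is studied by A\"id et al.~\cite{ABGM}. For the reduction of one-dimensional impulse problems to optimal stopping, which underlies Section \ref{sec:strategy}, see Egami \cite{Egami}.

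The maximizer of an empirical criterion such as $x\Phi_N(x)$ fluctuates on the scale $N^{-1/3}$, see Chernoff \cite{Chernoff} and Kim and Pollard \cite{KP}. The first threshold in \eqref{intro2} is where this scale meets $c^{1/4}$. That Brownian motion looks like a two-sided Bessel process near an extremum is also classical, see Asmussen et al.~\cite{AGP}. The closest relative of \eqref{intro3} is the theorem of Sinai \cite{Sinai} that integrated Brownian motion touches its convex minorant on a set of dimension $1/2$, extended to fractional Brownian motion by Molchan \cite{Molchan17}. The idea of expressing the dimension of a contact set through a persistence exponent comes from those papers. Our problem has one more integration. The contact set then contains intervals, and the fractal appears only in its boundary, inside a level set of the payoff. For $\theta$ we refer to Aurzada and Dereich \cite{AD} and Aurzada and Kilian \cite{AK}. The numerical value $\theta\approx0.22$ of Ehrhardt et al.~\cite{EMB}, which we do not use, corresponds to $d\approx0.06$.

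\vspace{0.4cm}

On the economic side, the paper determines the range of validity of the fourth-root law in this model, and the two laws that follow it. On the mathematical side, it gives a one-dimensional impulse problem with a constant cost whose scaling limit can have a fractal free boundary, and it identifies the dimension. We are not aware of earlier results of either kind. We do not treat the transition cases $a=4/3$ and $a=3$.

Section \ref{sec:form} sets up the problem and Section \ref{sec:verif} states a verification theorem. Section \ref{sec:strategy} constructs the optimal strategy from an obstacle problem. The three laws are proved in Section \ref{sec:estimates}, and the results on the shape of the region in Section \ref{sec:shape}. Section \ref{sec:concl} lists some open points.

\section{Formulation of the problem}\label{sec:form}

Fix $\sigma,\rho,\Delta>0$ and $b\ge0$. The reservation spreads $U_1,\dots,U_N$ are independent and uniform on $[0,\Delta]$. The market share and the running payoff are
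\[
\Phi_N(x)=\frac1N\#\{i: U_i\ge x\},\qquad R_N(x)=x\Phi_N(x)-b\Phi_N(x)^2 .
\]
The function $R_N$ is left-continuous, affine and nondecreasing between consecutive reservation spreads, and nonpositive outside $[0,\Delta]$. On $[0,\Delta]$ the mean share is $\Phi(x)=1-x/\Delta$, and the payoff of \cite{Basei} is $R=x\Phi-b\Phi^2=y_v-\alpha(x-x_v)^2$, where
\[
\alpha=\frac{\Delta+b}{\Delta^2},\qquad x_v=\frac{\Delta(\Delta+2b)}{2(\Delta+b)},\qquad y_v=\frac{\Delta^2}{4(\Delta+b)} .
\]
We set $\Phi_v=\Phi(x_v)=\Delta/(2\Delta+2b)$ and $\nu=\Phi_v\sqrt\Delta$, and note that
\begin{equation}\label{margin}
x_v-2b\Phi_v=\Delta\Phi_v>0 .
\end{equation}
The control problem is posed for fixed values of the $U_i$, with an independent Brownian motion $W$. The symbol $\ee_x$ denotes expectation over $W$ only.

\begin{defn}[\textbf{Admissible controls}]
An admissible control $u=\{(\tau_k,\xi_k)\}_{k\ge1}$ consists of stopping times $\tau_k$ increasing to $+\infty$, with $\ee_x[\sum_ke^{-\rho\tau_k}]<\infty$, and of real $\mathcal F_{\tau_k}$-measurable impulses $\xi_k$. The controlled spread is $X_t=x-\sigma W_t+\sum_{\tau_k\le t}\xi_k$.
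\end{defn}

\begin{defn}[\textbf{Value, continuation region, loss}]
For $c>0$, let $V_N(x)$ be the supremum in \eqref{intro1} over admissible controls. We set
\[
\cc_N=\{x:V_N(x)>\sup V_N-c\},\qquad L_N=\sup R_N-\rho\,(\sup V_N-c),
\]
and denote by $K_N$ the number of connected components of $\cc_N$.
\end{defn}

Thus $L_N$ is the income lost per unit of time because adjustments are costly. Indeed, $V_N$ is within $c$ of $(\sup R_N-L_N)/\rho$ everywhere.

From now on $\pp$ refers to the $U_i$ and to auxiliary variables. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, and $O_\pp,o_\pp$ have their usual meaning. We write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the supremum norm on $\rr$. Chernoff's bound and a union bound give, for each fixed $\kappa\in(0,1)$, that w.h.p.
\begin{equation}\label{count}
1\le\#\{i:U_i\in I\}\le 2N|I|/\Delta\quad\text{for all intervals $I\subset[0,\Delta]$ with $|I|\ge N^{-1+\kappa}$.}
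\end{equation}

\section{Verification theorem}\label{sec:verif}

Since $R_N$ jumps, we work in the class $\ww$ of $C^1$ functions on $\rr$ with locally Lipschitz derivative.

\begin{prop}[\textbf{Verification theorem}]\label{prop:verif}
Let $g\in\rr$, and let $v\in\ww$ be nonnegative and compactly supported, with $\max v=v(x^*)=c$. Assume that
\[
\frac{\sigma^2}{2}v''-\rho v+R_N-g\le0\quad\text{a.e., with equality a.e. on }\{v>0\}.
\]
Then $V_N=v+g/\rho$ and $\cc_N=\{v>0\}$. It is optimal to move the spread to $x^*$ whenever it is outside $\cc_N$.
\end{prop}

\begin{proof}
This is the usual argument, see \cite[Ch.~6]{OS}. Let $\tilde V=v+g/\rho$. It\^o's formula holds for functions in $\ww$, and $X$ spends no time in Lebesgue null sets. Each impulse raises $\tilde V$ by at most $c$. Hence, for any admissible control,
\[
\tilde V(x)\ge\ee_x\bigg[\int_0^Te^{-\rho t}R_N(X_t)dt-\sum_{\tau_k\le T}e^{-\rho\tau_k}c+e^{-\rho T}\tilde V(X_T)\bigg].
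\]
Equality holds for the control in the statement. That control is admissible, since the times between its interventions are positive, independent and identically distributed. We conclude by letting $T\to\infty$, as $\tilde V$ is bounded and $R_N$ is bounded above.
\end{proof}

\section{Optimal price strategy}\label{sec:strategy}

We cannot guess that $\cc_N$ is an interval, so we build the candidate from an obstacle problem. This section is deterministic.

\subsection{A reduced problem}

Let $\lambda\in[0,1]$ and let $f$ be Borel and locally bounded. A \emph{supersolution} is a nonnegative $w\in\ww$ such that
\begin{equation}\label{obst}
w''-\lambda w+f\le0\quad\text{a.e.}
\end{equation}
A \emph{solution} is a compactly supported supersolution with equality a.e.\ on $\{w>0\}$.

\begin{lemma}\label{lem:obst}
Let $M,A>0$. Assume that $f\le M$ on $\rr$ and $f\le-1$ outside $[-A,A]$. Then there is a unique solution $w$, and it is the smallest supersolution. It vanishes for $|y|\ge(M+1)A$ and satisfies $w''=(\lambda w-f)\one_{\{w>0\}}$ a.e. Moreover:
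\begin{itemize}
\item[(a)] If $f>0$ on a one-sided neighbourhood of $t$, then $w(t)>0$. Every component of $\{w>0\}$ contains a point where $f>0$.
\item[(b)] If $\lambda=0$, then $w(t)=0$ if and only if $\int_t^y(y-r)f(r)dr\le0$ for all $y\in\rr$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\{|y|<(M+2)A\}$, with zero boundary values, the classical obstacle problem has a solution $w\in W^{2,2}$ \cite[Ch.~IV]{KS}. Since $w''=0$ a.e.\ on $\{w=0\}$, the formula for $w''$ holds and $w''$ is bounded. If $v$ is a supersolution, then $w-v$ is convex on each component of $\{w>v\}$ and vanishes at its ends. Hence $w\le v$. One supersolution is the even function in $\ww$ with $v''=-M$ for $|y|<A$, with $v''=1$ for $A<|y|<(M+1)A$, and with $v=0$ beyond. So $w$ extends by zero to a solution on $\rr$. The same comparison gives uniqueness.

If $w(t)=0$, then $w'(t)=0$, and \eqref{obst} gives
\[
0\le w(y)\le\int_t^y(y-r)\big(\lambda w(r)-f(r)\big)dr .
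\]
If also $f>0$ on one side of $t$, Gronwall's lemma gives $w=0$ there, contradicting \eqref{obst}. On a component of $\{w>0\}$ where $f\le0$, the function $w$ would be convex with zero boundary values, which is impossible. This proves (a). The display also gives necessity in (b). Conversely, under the condition in (b), the function $-\int_t^y(y-r)f(r)dr$ is a supersolution vanishing at $t$.
\end{proof}

\subsection{Existence, uniqueness and stability of the level}

We take $f=\gamma-z$, where $z$ is a running loss and the level $\gamma$ is to be chosen. A locally bounded Borel function $z\ge0$ is \emph{$(M,A)$-confining} if $z\le M$ on $[-1,0]$ and $z\ge M+11$ outside $[-A,A]$.

\begin{lemma}\label{lem:level}
Let $z$ be $(M,A)$-confining and let $w_\gamma$ be the solution for $f=\gamma-z$, where $\gamma\le M+10$. Then $w_\gamma(y)$ is convex and nondecreasing in $\gamma$. There is a unique $\gamma$ with $\max w_\gamma=1$. It lies in $(0,M+9]$, and the corresponding solution vanishes for $|y|\ge(M+10)A$.
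\end{lemma}

\begin{proof}
Monotonicity and convexity hold because $w_\gamma$ is the smallest supersolution and \eqref{obst} is affine in $(w,\gamma)$. So $m(\gamma)=\max w_\gamma$ is convex and nondecreasing, with $m(0)=0$. In particular it is continuous for $\gamma<M+10$ and strictly increasing where positive.

For $\gamma=M+9$, the function $v(y)=-4y(1+y)$ satisfies $v''-\lambda v+f\ge0$ on $[-1,0]$ and vanishes at both ends. The comparison used above gives $w_\gamma\ge v$ there, so $m(M+9)\ge1$. The bound on the support comes from Lemma \ref{lem:obst}.
\end{proof}

Let $\zz$ be the set of locally bounded Borel functions $z\ge0$ tending to $+\infty$ at $\pm\infty$. For $z\in\zz$ and $\gamma\in\rr$, let $w_{z,\gamma}$ be the solution with $\lambda=0$ and $f=\gamma-z$. Let $\Gamma(z)$ be the unique level at which its maximum is $1$, and put
\begin{equation}\label{defD}
D(z,\gamma)=\{w_{z,\gamma}>0\},\qquad D(z)=D(z,\Gamma(z)).
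\end{equation}
Two examples, with $D(z)=(-l,l)$, are checked by differentiation:
\begin{align}
z&=y^2: & w&=\tfrac1{12}(l^2-y^2)^2, & l&=12^{1/4}, & \Gamma&=2/\sqrt3;\label{ex1}\\
z&=k|y|: & w&=\tfrac k{12}(l-|y|)^2(l+2|y|), & l&=(12/k)^{1/3}, & \Gamma&=kl/2.\label{ex2}
\end{align}

\begin{lemma}\label{lem:stab}
Let $z,\tilde z\in\zz$ with $\|\tilde z-z\|\le\eta$. Then $|\Gamma(\tilde z)-\Gamma(z)|\le\eta$ and
\begin{equation}\label{sandwich}
D(z,\Gamma(z)-2\eta)\subset D(\tilde z)\subset D(z,\Gamma(z)+2\eta).
\end{equation}
The map $\gamma\mapsto|D(z,\gamma)|$ is continuous at each $\gamma$ with $|\{z=\gamma\}|=0$. If $z$ is as in \eqref{ex1} or \eqref{ex2} and $\eta$ is small enough, then $D(\tilde z)$ is an interval.
\end{lemma}

\begin{proof}
The first two claims follow from the monotonicity of the solution in $f$. By convexity, $w_{z,\gamma}(y)$ is locally Lipschitz in $\gamma$, uniformly in $y$. So if $\gamma_n\to\gamma$, the second derivatives $(z-\gamma_n)\one_{D(z,\gamma_n)}$ converge to $(z-\gamma)\one_{D(z,\gamma)}$ as distributions. If $z\ne\gamma$ a.e., every weak-$*$ limit of $\one_{D(z,\gamma_n)}$ therefore equals $\one_{D(z,\gamma)}$. These sets are uniformly bounded, so their measures converge.

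In the two examples, $w_{z,\Gamma(z)}$ is positive on the compact interval $\{z\le\Gamma(z)\}$. For small $\eta$, the interval $\{z<\Gamma(z)+2\eta\}$ is thus contained in $D(z,\Gamma(z)-2\eta)$, hence in $D(\tilde z)$. It contains $\{\tilde z<\Gamma(\tilde z)\}$, so it meets every component of $D(\tilde z)$ by Lemma \ref{lem:obst}(a).
\end{proof}

\subsection{Application of the verification theorem}

Given a centre $\hat x$ and a length scale $\ell>0$, we set
\begin{equation}\label{scale}
h=\frac{\sigma^2c}{2\ell^2},\qquad\lambda=\frac{2\rho\ell^2}{\sigma^2},\qquad z_N(y)=\frac{\sup R_N-R_N(\hat x+\ell y)}{h}.
\end{equation}

\begin{prop}\label{prop:strategy}
Assume that $\lambda\le1$ and that $z_N$ is $(M,A)$-confining. Let $(\gamma,w)$ be the level and the solution given by Lemma \ref{lem:level}, and let $A'=(M+10)A$.
\begin{itemize}
\item[(a)] Proposition \ref{prop:verif} applies to $v(x)=c\,w((x-\hat x)/\ell)$ and $g=\sup R_N-h\gamma$. Hence $\cc_N=\hat x+\ell\{w>0\}$ and $L_N=h\gamma$.
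\item[(b)] Every component of $\cc_N$ contains one of the $U_i$.
\item[(c)] Suppose that $z\in\zz$ satisfies $|z_N-z|\le\eta$ on $[-A',A']$ and $z\ge M+9$ elsewhere. Then there is $\tilde z\in\zz$ with $\|\tilde z-z\|\le\eta+\lambda$ and
\begin{equation}\label{repr}
\cc_N=\hat x+\ell D(\tilde z),\qquad L_N=h\,\Gamma(\tilde z).
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
Part (a) follows from $\frac{\sigma^2}2v''-\rho v+R_N-g=h(w''-\lambda w+\gamma-z_N)$.

For (b), Lemma \ref{lem:obst}(a) and left-continuity give $\{R_N>g\}\subset\cc_N$, and each component contains some $x$ with $R_N(x)>g$. Starting from $x$, the function $R_N$ does not decrease up to and including the first $U_i\ge x$. This point exists because $\cc_N$ is bounded, and it lies in the same component.

For (c), take $\tilde z=z_N+\lambda w$ on $[-A',A']$ and $\tilde z=z$ elsewhere. Then $w$ solves the undiscounted problem with $f=\gamma-\tilde z$, and $\max w=1$.
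\end{proof}

\section{Estimates with respect to the cost and the number of customers}\label{sec:estimates}

Let $Z=(Z(y))_{y\in\rr}$ be such that $(Z(y))_{y\ge0}$ and $(Z(-y))_{y\ge0}$ are independent three-dimensional Bessel processes started at $0$. Almost surely $Z\in\zz$, so \eqref{defD} defines positive finite random variables $|D(Z)|$ and $\Gamma(Z)$. Their laws involve no parameter of the model.

\begin{thm}\label{thm:laws}
Let $N\to\infty$ and $c=c_N\to0$, and fix $\delta_0>0$.
\begin{itemize}
\item[(i)] If $N^{4/3}c\to\infty$, then w.h.p.\ $\cc_N$ is an interval, and
\[
|\cc_N|=(1+o_\pp(1))\,2\Big(\frac{6\sigma^2c}{\alpha}\Big)^{1/4},\qquad L_N=(1+o_\pp(1))\Big(\frac{2\alpha\sigma^2c}{3}\Big)^{1/2}.
\]
\item[(ii)] If $N^{4/3}c\to0$ and $c\ge N^{-3+\delta_0}$, set
\begin{equation}\label{scale2}
\ell=\Big(\frac{\sigma^2}{2\nu}\Big)^{2/5}N^{1/5}c^{2/5},\qquad h=\nu\sqrt{\frac\ell N}=\Big(\frac{\sigma^2\nu^4}{2}\Big)^{1/5}N^{-2/5}c^{1/5}.
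\end{equation}
Then $(|\cc_N|/\ell,\,L_N/h)$ converges in law to $(|D(Z)|,\Gamma(Z))$. The law of $|D(Z)|$ charges every open subinterval of $(0,\infty)$.
\item[(iii)] If $c\le N^{-3-\delta_0}$, then w.h.p.\ $\cc_N$ is an interval, and
\[
|\cc_N|=(1+o_\pp(1))\Big(\frac{81\sigma^2c}{4\Phi_v}\Big)^{1/3},\qquad L_N=(1+o_\pp(1))\big(6\sigma^2\Phi_v^2c\big)^{1/3}.
\]
\end{itemize}
\end{thm}

\begin{remark}
Payoffs and costs are measured per potential customer. A fixed total cost per adjustment corresponds to $c$ of order $1/N$, which falls under (i). So the law of \cite{Basei} holds in that case, with the same constant. The other regimes concern adjustments that are almost free.
\end{remark}

\paragraph{The payoff near its maximum.}
Set $Y_N(t)=N^{2/3}\big(R_N(x_v+N^{-1/3}t)-R_N(x_v)\big)$. We need the cube-root limit of $Y_N$ with a rate.

\begin{lemma}\label{lem:kmt}
Uniformly over $t$ such that $x_v+N^{-1/3}t\in[0,\Delta]$,
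\begin{equation}\label{global}
|Y_N(t)+\alpha t^2|\le O_\pp(1)\,(1+|t|).
\end{equation}
For each fixed $T$, the $U_i$ can be coupled with a two-sided Brownian motion $B$ so that $Y(t)=\nu B_t-\alpha t^2$ satisfies $\sup_{|t|\le T}|Y_N(t)-Y(t)|=O_\pp(N^{-1/3}\log N)$.
\end{lemma}

\begin{proof}
By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, we may assume that
\[
\Phi_N(x)=\Phi(x)+N^{-1/2}\beta(x/\Delta)+O_\pp(N^{-1}\log N)
\]
uniformly on $[0,\Delta]$. Here $\beta(r)=\beta^\circ(r)-r\beta^\circ(1)$ for a Brownian motion $\beta^\circ$. We have $R_N=R+\psi\,(\Phi_N-\Phi)-b(\Phi_N-\Phi)^2$, where $\psi(x)=x-2b\Phi(x)$ is affine. With $x=x_v+N^{-1/3}t$, the process $\tilde B_t=\Delta^{1/2}N^{1/6}(\beta^\circ(x/\Delta)-\beta^\circ(x_v/\Delta))$ is a two-sided Brownian motion, and
\[
Y_N(t)=-\alpha t^2+\frac{\psi(x)}{\sqrt\Delta}\tilde B_t+\frac{t}{N^{1/6}}\Big(\psi'\beta(x_v/\Delta)-\frac{\psi(x)}\Delta\beta^\circ(1)\Big)+O_\pp\Big(\frac{\log N}{N^{1/3}}\Big).
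\]
This gives \eqref{global}.

For $|t|\le T$ we make two changes, each at a cost $O_\pp(N^{-1/3})$. We replace $\psi(x)$ by $\psi(x_v)=\nu\sqrt\Delta$, see \eqref{margin}. In the bracket, we drop the increments of $\beta^\circ$ over the window $|t|\le T$, which are $O_\pp(N^{-1/6})$. The main terms become $-\alpha t^2+\nu(\tilde B_t+N^{-1/6}\zeta t)$, where $\zeta=O_\pp(1)$ is independent of $\tilde B|_{[-T,T]}$. By the Cameron--Martin formula, the law of $\tilde B_t+N^{-1/6}\zeta t$ on $[-T,T]$ tends in total variation to that of Brownian motion. So this process can be coupled to equal a Brownian motion $B$ w.h.p.
\end{proof}

Outside $[0,\Delta]$ we have $R_N\le0$, while $R_N(x_v)\to y_v>0$ in probability. Together with \eqref{global}, this gives
\begin{equation}\label{window}
\lim_{T\to\infty}\liminf_{N\to\infty}\pp\big(Y_N(t)\le-1\text{ for all }|t|>T\big)=1 .
\end{equation}

\begin{lemma}\label{lem:zoom}
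Let $\hat t$ be the maximum point of $Y$ on $[-T,T]$. There is a process $Z^\circ$ on $\rr$ with $Y(\hat t)-Y(t)=\nu Z^\circ(t-\hat t)$ for $|t|\le T$, such that $Z^\circ_\eps(y)=\eps^{-1/2}Z^\circ(\eps y)$ has the following properties.
\begin{itemize}
\item[(a)] On each compact interval, the law of $Z_\eps^\circ$ tends in total variation to that of $Z$ as $\eps\to0$.
\item[(b)] For each $H$, $\sup_\eps\pp(\inf_{|y|>A}Z^\circ_\eps(y)<H)\to0$ as $A\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The increments of $Y/\nu$ have a law equivalent to Wiener measure. Given the location of the maximum of a Brownian motion on an interval, the two pieces seen from the maximum are independent Brownian meanders \cite{Denisov}. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process \cite{Imhof}. Continue both pieces as Bessel processes. We obtain $Z^\circ$, whose law has a density $G$ with respect to the law of $Z$.

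The restriction to $[-\eps A,\eps A]$ has density $\ee[G(Z)\mid Z(y),|y|\le\eps A]$. This tends to $1$ in $L^1$, by backward martingale convergence and Blumenthal's law. As $Z$ is scale invariant, (a) follows. With $Z$ in place of $Z^\circ$, the probability in (b) does not depend on $\eps$ and tends to $0$. Since $G$ is integrable, (b) follows.
\end{proof}

\paragraph{The fourth-root regime.}

\begin{proof}[Proof of Theorem \ref{thm:laws}(i)]
In \eqref{scale} take $\hat x=x_v$ and $\ell=(\sigma^2c/2\alpha)^{1/4}$. Then $h=\alpha\ell^2$, $\lambda\to0$ and $N^{1/3}\ell\to\infty$. By \eqref{global}, $\sup R_N-R_N(x_v)=O_\pp(N^{-2/3})=o_\pp(h)$, and
\[
|z_N(y)-y^2|\le o_\pp(1)(1+|y|)\qquad\text{whenever }x_v+\ell y\in[0,\Delta].
\]
For all other $y$, w.h.p.\ $z_N(y)\ge y_v/2h\to\infty$. Thus $z_N$ is $(2,4)$-confining w.h.p., and \eqref{repr} holds with $\|\tilde z-y^2\|=o_\pp(1)$. Lemma \ref{lem:stab} and \eqref{ex1} give the result.
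\end{proof}

\paragraph{The two-fifths regime.}
Under the assumptions of (ii), $N\ell$ is a constant multiple of $(N^3c)^{2/5}\ge N^{2\delta_0/5}$. Hence
\[
\eta_N:=(N\ell)^{-1/2}\log^2N\to0 .
\]

\begin{prop}\label{prop:coupling}
Under the assumptions of Theorem \ref{thm:laws}(ii), let $p>0$. For all large $N$, the $U_i$ can be coupled with $Z$ so that the following holds with probability at least $1-p$. Proposition \ref{prop:strategy} applies with the scales \eqref{scale2} and some centre $\hat x$, and \eqref{repr} holds for some $\tilde z\in\zz$ with $\|\tilde z-Z\|\le\eta_N$.
\end{prop}

\begin{proof}
Choose $T$ so that the event in \eqref{window} has probability at least $1-p/3$ for large $N$. Put $\eps=N^{1/3}\ell$, which tends to $0$, and $\hat x=x_v+N^{-1/3}\hat t$. Then $h=N^{-2/3}\nu\sqrt\eps$. On that event, Lemma \ref{lem:kmt} gives
\[
z_N(y)=Z_\eps^\circ(y)+O_\pp\big((N\ell)^{-1/2}\log N\big)\qquad\text{uniformly for }|\hat t+\eps y|\le T,
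\]
and $z_N(y)\ge1/(\nu\sqrt\eps)\to\infty$ for all other $y$.

Choose $M$ and then $A$ so that the following three events fail with probabilities adding up to at most $p/3$: $Z\le M-1$ on $[-1,0]$; $Z\ge M+12$ outside $[-A,A]$; $Z_\eps^\circ\ge M+12$ outside $[-A,A]$. This is possible by Lemma \ref{lem:zoom}(b). By Lemma \ref{lem:zoom}(a), we can couple so that $Z^\circ_\eps=Z$ on $[-A',A']$ w.h.p. On the intersection of these events, w.h.p.\ $z_N$ is $(M,A)$-confining and Proposition \ref{prop:strategy}(c) applies with $z=Z$ and $\eta=\eta_N/2$. Finally $\lambda=O(\ell^2)=o(\eta_N)$, because $\ell=o(N^{-1/3})$.
\end{proof}

\begin{lemma}\label{lem:support}
For all $l_0,\eps>0$ there is $\eta>0$ such that, with positive probability, $D(\tilde z)$ is an interval with length within $\eps$ of $l_0$ for every $\tilde z\in\zz$ with $\|\tilde z-Z\|\le\eta$.
\end{lemma}

\begin{proof}
Take $z=k|y|$ with $|D(z)|=l_0$. Take $A$ with $D(z,\Gamma(z)+1)\subset(-A,A)$ and $kA>\Gamma(z)+3$, and let $\eta\le1/4$. With positive probability, $|Z-z|\le\eta$ on $[-A,A]$ and $Z\ge\Gamma(z)+1$ elsewhere. Let $\bar z$ equal $\tilde z$ on $[-A,A]$ and $z$ elsewhere, so that $\|\bar z-z\|\le2\eta$. By Lemma \ref{lem:stab}, $D(\bar z)\subset(-A,A)$, and $D(\bar z)$ has the required form if $\eta$ is small. Since $\tilde z\ge\Gamma(\bar z)$ outside $[-A,A]$, the solution for $\bar z$ is also the solution for $\tilde z$.
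\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}(ii)]
By the occupation formula, almost surely all level sets of $Z$ are Lebesgue null. So $|D(Z,\Gamma(Z)\pm2\eta_N)|\to|D(Z)|$ almost surely, by Lemma \ref{lem:stab}. The convergence in law follows from that lemma and Proposition \ref{prop:coupling}, since $p$ is arbitrary. The last claim follows from Lemma \ref{lem:support}.
\end{proof}

\paragraph{The cube-root regime.}
Here the retailer only sees the highest tooth of $R_N$. Let $U_{(1)}<\dots<U_{(N)}$ be the ordered reservation spreads, and set $\phi_k=(N-k+1)/N$. The height of the $k$-th tooth is
\[
H_k=R_N(U_{(k)})=\phi_kU_{(k)}-b\phi_k^2 .
\]
Let $k^*$ maximize $H_k$. Then w.h.p.\ $H_{k^*}=\sup R_N$.

\begin{lemma}\label{lem:isol}
Let $0<\kappa\le1/10$ and $j=\Delta\Phi_v/2$. Then $\phi_{k^*}\to\Phi_v$ in probability, and w.h.p.
\[
U_{(k^*)}-U_{(k^*-1)}\ge\frac j{2N},\qquad\max_{k\ne k^*}H_k<H_{k^*}-N^{-1-5\kappa}.
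\]
\end{lemma}

\begin{proof}
Apply \eqref{window}, Lemma \ref{lem:kmt} and Lemma \ref{lem:zoom}(b) with $\eps=N^{-2/3+2\kappa}$ and $A=N^\kappa$. We find that w.h.p.\ the set $\{R_N\ge\sup R_N-N^{-1+\kappa}\}$ lies within $N^{-1/4}$ of $x_v$ and has diameter at most $2N^{-1+3\kappa}$. By \eqref{count}, w.h.p.\ it contains at most $N^{4\kappa}$ of the $U_i$, and all spacings are at most $N^{-1+\kappa/2}$. For the teeth in this set, $\phi_k=\Phi_v+o_\pp(1)$ uniformly. Moreover,
\[
H_k-H_{k-1}=\phi_k\big(U_{(k)}-U_{(k-1)}\big)-\frac{U_{(k-1)}-b(\phi_{k-1}+\phi_k)}N,
\]
and for these teeth the last numerator is w.h.p.\ at least $j$, by \eqref{margin}. So w.h.p.\ every $k$ with $H_k\ge H_{k^*}-N^{-1-5\kappa}$ satisfies
\begin{equation}\label{tooth}
\phi_k\ge\Phi_v/2,\qquad U_{(k)}-U_{(k-1)}\ge\frac j{2N},\qquad H_{k-1}\ge H_{k^*}-N^{-1+\kappa}.
\end{equation}
It remains to exclude that such a $k$ differs from $k^*$.

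Put $H^{(k)}=\max_{i\ne k}H_i$ and $S_k=\{i\neq k:H_i\ge H^{(k)}-N^{-1+\kappa}\}$. Call $k\in\{2,\dots,N-1\}$ a \emph{candidate} if
\[
\phi_k\ge\Phi_v/2,\qquad U_{(k+1)}-U_{(k-1)}\ge\frac j{2N},\qquad k-1\in S_k,\qquad\#S_k\le N^{4\kappa}.
\]
There are never more than $N^{4\kappa}+2$ candidates. Indeed, if $k\ne k^*$ is one, then the set $\{i:H_i\ge H_{k^*}-N^{-1+\kappa}\}$ contains $k-1$ and has at most $N^{4\kappa}+1$ elements.

Whether $k$ is a candidate depends only on $(U_{(i)})_{i\ne k}$. Given these variables, $U_{(k)}$ is uniform between its neighbours. So a candidate satisfies $|H_k-H^{(k)}|\le N^{-1-5\kappa}$ with conditional probability $O(N^{-5\kappa})$. Summing over $k$, the probability that some candidate does so is $O(N^{-\kappa})$. By \eqref{tooth}, w.h.p.\ any $k\ne k^*$ with $H_k\ge H_{k^*}-N^{-1-5\kappa}$ would be such a candidate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}(iii)]
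Take $\kappa=\min(\delta_0/20,1/10)$, $\hat x=U_{(k^*)}$ and $\ell=(\sigma^2c/2\phi_{k^*})^{1/3}$, so that $h=\phi_{k^*}\ell$. Then $G_N=N^{-1-5\kappa}/h\to\infty$. By Lemma \ref{lem:isol}, w.h.p.
\[
z_N(y)=-y\ \text{ on }[-G_N,0],\qquad z_N\ge G_N\ \text{ elsewhere}.
\]
The rest of the argument is deterministic. The function $z_N$ is $(1,12)$-confining. Let $(\gamma_N,w_N)$ be given by Lemma \ref{lem:level}, so $\gamma_N\le10$. Since $\{z_N<\gamma_N\}=(-\gamma_N,0]$, Lemma \ref{lem:obst}(a) shows that $\{w_N>0\}$ is a single interval $(-l_N,r_N)$ containing $0$, with $l_N,r_N\le132$.

On $(-l_N,0)$ we have $w_N''=-y-\gamma_N+O(\lambda)$, with zero Cauchy data at $-l_N$. In particular $w_N'(0)$ is bounded. On $(0,r_N)$ we have $w_N''\ge G_N-10$, with zero Cauchy data at $r_N$. Hence $r_N\to0$ and $\max_{[0,r_N]}w_N\to0$.

Let $(l,\gamma)$ be a limit point of $(l_N,\gamma_N)$. The corresponding limit of $w_N$ on $[-l,0]$ satisfies $w''=-y-\gamma$ and $w(-l)=w'(-l)=w(0)=0$, and has maximum $1$. Therefore $w=-y(y+l)^2/6$, $\gamma=2l/3$ and $2l^3/81=1$. Proposition \ref{prop:strategy}(a) gives the stated formulas.
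\end{proof}

\section{Shape of the continuation region}\label{sec:shape}

Let $B$ be a Brownian motion started at $0$, and set
\[
J_s=\int_0^s(s-r)B_r\,dr,\quad\ p(T)=\pp(J\ge0\text{ on }[1,T]),\quad\ q(T)=\pp(J\ge-1\text{ on }[0,T]).
\]
The Gaussian process $J$ is self-similar and has nonnegative covariances. So Slepian's inequality \cite{Slepian} gives $p(TT')\ge p(T)p(T')$ and
\begin{equation}\label{slep}
q(T')\ge q(T)\,p(T'/T),\qquad0<T\le T'.
\end{equation}
By subadditivity, $p(T)=T^{-\theta+o(1)}$ as $T\to\infty$ for some $\theta$, the persistence exponent of $J$. We put $d=1/2-2\theta$.

\begin{thm}\label{thm:fractal}
We have $(4-\sqrt{15})/8\le d\le1/8$, and the following hold.
\begin{itemize}
\item[(a)] Almost surely $\dim_H\partial D(Z)\le d$. With positive probability $\dim_H\partial D(Z)=d$, and with positive probability $D(Z)$ is an interval.
\item[(b)] There is an absolute constant $p_0>0$ with the following property. Under the assumptions of Theorem \ref{thm:laws}(ii), with $n=(N^3c)^{2/5}$, for every $\delta>0$,
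\[
\pp(K_N\le n^{d+\delta})\to1,\qquad\liminf_{N\to\infty}\pp(K_N\ge n^{d-\delta})\ge p_0,\qquad\liminf_{N\to\infty}\pp(K_N=1)\ge p_0 .
\]
\end{itemize}
\end{thm}

The formula for $d$ can be read as follows. Components can only accumulate on a level set of $Z$, which has dimension $1/2$. By Lemma \ref{lem:obst}(b), a point of this set lies outside the region when the double integral of the increments of $Z$ stays nonnegative on both sides. Each side lowers the dimension by $\theta$.

\subsection{Persistence estimates}

The next lemma uses standard tools, see \cite{AD,Molchan12}, and one deep result. The centred stationary Gaussian process with correlation $1/\cosh(\tau/2)$ stays positive on $[0,T]$ with probability $e^{-3T/16+o(T)}$. This exponent was derived by Poplavskyi and Schehr \cite{PS}. A rigorous proof is in FitzGerald et al.~\cite[Sec.~3.1]{FTZ}, in terms of the zeros of the Gaussian power series in the variable $\tanh(\tau/2)$.

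\begin{lemma}\label{lem:pers}
We have $3/16\le\theta\le\sqrt{15}/16$. Moreover,
\begin{equation}\label{barrier}
\pp\big(J_s\ge-5(1+s^2)\text{ for }0\le s\le T\big)\le T^{-\theta+o(1)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $J_s=\frac12\int_0^s(s-r)^2dB_r$, the stationary process $e^{-5\tau/2}J_{e^\tau}$ has correlation $1/F(\tau)$ for $\tau\ge0$, where
\[
F(\tau)=\frac{6}{\sqrt x\,P(x)},\qquad x=e^{-\tau},\qquad P(x)=10-5x+x^2 .
\]
The identity $12-(1+x)P(x)=(1-x)^2(2-x)$ gives $F(\tau)\ge\cosh(\tau/2)$. Next, $F(0)=1$, $F'(0)=0$, and
\[
\frac{F''}F=\frac14+\frac{6x^2(P-5)}{P^2}=\frac5{12}-\frac{5(1-x)^2(20+20x-7x^2)}{6P^2}\le\frac5{12}.
\]
By variation of constants, $F(\tau)\le\cosh(\sqrt{5/12}\,\tau)$. Slepian's inequality now gives $\frac3{16}\le\theta\le\frac3{16}\cdot2\sqrt{5/12}=\sqrt{15}/16$.

For $s\ge1$, the double integral of $\chi(r)=60\min(r,1)$ equals $10(3s^2-3s+1)\ge5(1+s^2)$. On the event in \eqref{barrier}, the path $B+\chi$ therefore belongs to the event defining $p(T)$. By the Cameron--Martin formula and H\"older's inequality, this has probability at most $C_\delta\,p(T)^{1-\delta}$ for each $\delta\in(0,1)$.
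\end{proof}

\subsection{Reduction to a fixed level}

For continuous $z\in\zz$, $\gamma>0$ and $\eta\ge0$, define
\[
S_\eta(z,\gamma)=\{t:\ |z(t)-\gamma|\le\eta,\ t\notin D(z,\gamma-\eta)\}.
\]
Let $k_\eta(z,\gamma)$ be the supremum of the $k$ for which there are points $t_1<s_1<\dots<t_k<s_k$ with $t_i\notin D(z,\gamma+\eta)$ and $z(s_i)<\gamma-\eta$. As $\eta$ grows, $S_\eta$ increases and $k_\eta$ decreases. With $z^\gamma(y)=z(\gamma^2y)/\gamma$, we have $w_{z,\gamma\gamma'}(\gamma^2y)=\gamma^5w_{z^\gamma,\gamma'}(y)$. Hence
\begin{equation}\label{scaling}
D(z,\gamma)=\gamma^2D(z^\gamma,1),\quad S_\eta(z,\gamma)=\gamma^2S_{\eta/\gamma}(z^\gamma,1),\quad k_\eta(z,\gamma)=k_{\eta/\gamma}(z^\gamma,1).
\end{equation}
For fixed $\gamma$, $Z^\gamma$ has the law of $Z$. The level $\Gamma(Z)$ depends on the path, but the next lemma removes this difficulty.

\begin{lemma}\label{lem:equiv}
The laws of $Z^{\Gamma(Z)}$ and $Z$ are equivalent.
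\end{lemma}

\begin{proof}
The function $m(\gamma)=\max w_{Z,\gamma}$ is convex and vanishes at $0$. It is positive for $\gamma>0$, because $Z$ is continuous and $Z(0)=0$. So it is a locally bi-Lipschitz bijection of $(0,\infty)$. By scaling, $\Gamma(Z^\kappa)=m^{-1}(\kappa^5)/\kappa$, so that $(Z^\kappa)^{\Gamma(Z^\kappa)}=Z^{m^{-1}(\kappa^5)}$. Thus $Z^{m^{-1}(a)}$ has the law of $Z^{\Gamma(Z)}$ for every $a>0$.

Let $E$ be a Borel set of paths. By Fubini's theorem, $\pp(Z^{\Gamma(Z)}\in E)=0$ if and only if $\{a:Z^{m^{-1}(a)}\in E\}$ is almost surely Lebesgue null. This holds if and only if $\{\gamma:Z^\gamma\in E\}$ is almost surely null, that is, if and only if $\pp(Z\in E)=0$.
\end{proof}

Below, $\qq$ is the $\sigma$-finite law of Brownian motion on a compact interval $I\subset(0,\infty)$, started from Lebesgue measure. Under $\qq$, the value at any fixed time has Lebesgue distribution and is independent of the increments. The law of $Z|_I$ is equivalent to the restriction of $\qq$ to positive paths.

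\subsection{Upper and lower bounds at a fixed level}

\begin{lemma}\label{lem:upper}
Almost surely, for each $\delta>0$ and all small $\eta$, the set $S_\eta(Z,1)$ can be covered by at most $\eta^{-2d-\delta}$ intervals of length $\eta^2$.
\end{lemma}

\begin{proof}
For $\eta\le1/2$, the set lies in $\{1/2\le Z\le3/2\}$, which is compact and avoids $0$. By symmetry, it suffices to cover its part in $[2a,1/a]$ for each fixed small $a>0$. Take $I=[a,a+1/a]$, $\eta=2^{-m}$ and $\eps=\eta^{2+\delta}$. Cover $[2a,1/a]$ by cells $[t,t+\eps]$, with $t$ on a grid of mesh $\eps$. Call $t$ \emph{bad} if $|Z(t)-1|\le2\eta$ and
\begin{equation}\label{bad}
\int_t^y(y-r)\big(Z(r)-Z(t)\big)dr\ge-5\eta\big(\eta^4+(y-t)^2\big)\qquad\text{for }|y-t|\le a .
\end{equation}
Put $y=t\pm\eta^2s$ and apply \eqref{barrier} on each side. The $\qq$-measure of the event that $t$ is bad is at most $4\eta\cdot\eta^{4\theta+o(1)}$. Since $2d=1-4\theta$, the number of bad points has $\qq$-integral at most $\eta^{-2d-\delta+o(1)}$. By Markov's inequality and the Borel--Cantelli lemma, this number is at most $\eta^{-2d-2\delta}$ for all large $m$. This holds $\qq$-a.e., hence almost surely.

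For large $m$, H\"older continuity shows that $Z$ oscillates by at most $\eta$ on each cell. Suppose that the cell of $t$ contains some $t'\in S_\eta(Z,1)$. Then $|Z(t)-1|\le2\eta$, and $F=Z-1+\eta$ is bounded by $3\eta$ on the cell. Lemma \ref{lem:obst}(b) gives $\int_{t'}^y(y-r)F(r)dr\ge0$. Hence, with $s=|y-t|$,
\[
\int_t^y(y-r)\big(F(r)-F(t)\big)dr\ge-3\eta\eps(s+\eps)-\tfrac32\eta s^2\ge-5\eta(\eps^2+s^2).
\]
So $t$ is bad. As $\delta$ is arbitrary and $S_\eta$ is monotone, the claim follows for all small $\eta$.
\end{proof}

\begin{lemma}\label{lem:lower}
There are $\gamma,p_1>0$ such that $\pp(\dim_H\partial D(Z,\gamma)\ge d)\ge p_1$ and, for each $\delta>0$ and all small $\eta=2^{-m}$,
\[
\pp\big(k_\eta(Z,\gamma)\ge\eta^{-2d+\delta}\big)\ge p_1 .
\]
\end{lemma}

\begin{proof}
We first produce many local contact points for a path $B$ with law $\qq$ on $I=[1,6]$, by a second moment argument. We then insert this path into $Z$ so that the contacts become global. Let $\eps=\eta^2$.

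\emph{Step 1: the events.} For $T\ge1$, let $\mathcal P(T)$ be the set of paths $\beta$ with $\beta_0=0$ such that:
\begin{itemize}
\item[-] $\int_0^s(s-r)(1+\beta_r)dr$ is nonnegative for $s\le1$, and is at least $1$ for $s=1$;
\item[-] $\int_0^1(1+\beta_r)dr\ge0$, $\beta_1\ge0$ and $\min_{[0,1]}\beta<-4$;
\item[-] $\int_1^s(s-r)(\beta_r-\beta_1)dr\ge-1$ for $1\le s\le T$.
\end{itemize}
Splitting the integral at $r=1$ shows that such paths satisfy $\int_0^s(s-r)(1+\beta_r)dr\ge0$ for all $s\le T$. The first two conditions hold uniformly near a path that climbs quickly to $10$ and stays there, apart from a very brief dip to $-5$ at time $1/2$. So $\mathcal P(T)$ has Wiener measure $\pi(T)=\pi_0\,q(T-1)$ with $\pi_0>0$.

Let $\mathcal G=(3+6\eps\mathbb Z)\cap[3,4-\eps]$. For $t\in\mathcal G$, put $\beta^{t,\pm}_s=(B_{t\pm\eps s}-B_t)/\eta$ and
\[
A_t=\big\{B_t\in[2\eta,3\eta],\ \ \beta^{t,+},\beta^{t,-}\in\mathcal P(2/\eps)\big\}.
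\]
On $A_t$ we have
\begin{equation}\label{local}
\int_t^y(y-r)(B_r-\eta)dr\ge0\ \text{ for }y\in[2,5],\qquad B_s<-\eta\ \text{ for some }s\in(t,t+\eps).
\end{equation}
By \eqref{slep}, $a_m:=\qq(A_t)=\eta\,\pi(2/\eps)^2\ge\eps^{1-d+o(1)}$.

\emph{Step 2: two points.} Let $t<t'$ be in $\mathcal G$, and let $r=t'-t\ge6\eps$. On $A_t\cap A_{t'}$, the paths $\beta^{t,-},\beta^{t',+}$ lie in $\mathcal P(2/\eps)$, and the paths $\beta^{t,+},\beta^{t',-}$ lie in $\mathcal P(r/3\eps)$. These four conditions involve disjoint increments, and none involves the middle third of $[t,t']$. In addition $B_t\in[2\eta,3\eta]$ and $|B_{t'}-B_t|\le\eta$. Given all increments outside the middle third, the last condition has probability at most $C\eta/\sqrt r$. By \eqref{slep}, $\pi(r/3\eps)\le\pi(2/\eps)/p(12/r)$. Hence, for each $\delta>0$,
\begin{equation}\label{twopoint}
\qq(A_t\cap A_{t'})\le C\,a_m^2\,r^{-1/2}p(12/r)^{-2}\le C_\delta\,a_m^2\,r^{d-1-\delta}.
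\end{equation}

\emph{Step 3: energies.} Let $\mu_m$ be the measure with density $a_m^{-1}\sum_{t\in\mathcal G}\one_{A_t}\one_{[t,t+\eps]}$, and let
\[
\mathcal E_a(\mu)=\iint|y-y'|^{-a}\mu(dy)\mu(dy').
\]
The $\qq$-integral of the mass of $\mu_m$ tends to $1/6$. For $0\le a<d$, the $\qq$-integral of $\mathcal E_a(\mu_m)$ is bounded in $m$. Indeed, the terms with $t\ne t'$ are controlled by \eqref{twopoint} with $\delta<d-a$, and those with $t=t'$ contribute at most $\eps^{d-a+o(1)}$. Here we use $d>0$, from Lemma \ref{lem:pers}.

The measure $\mu_m$ vanishes unless $B$ has a zero in $[3,5]$, an event of finite $\qq$-measure. Let $\qq_0$ be $\qq$ conditioned on this event. Fix $0=e_1<e_2<\cdots$ tending to $d$. By the Paley--Zygmund and Markov inequalities, there are positive constants $c_0,M,C_1,C_2,\dots$ such that
\[
F_m=\big\{\mu_m(\rr)\ge c_0,\ \ \mathcal E_{e_i}(\mu_m)\le C_i\text{ for all }i,\ \ \textstyle\sup_I|B|\le M\big\}
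\]
has $\qq_0$-probability bounded away from zero for large $m$. On $F_m$, at least $c_0a_m/\eps\ge\eta^{-2d+o(1)}$ of the events $A_t$ occur.

\emph{Step 4: from $B$ to $Z$.} Set $\gamma=M+1$ and $H=8\gamma+4$. Let $\chi$ equal $0$ on $[3,4]$ and $H$ on $[1,2]\cup[5,6]$, with linear interpolation. Define
\[
E_m=\big\{(Z-\gamma-\chi)|_I\in F_m,\ \ Z\ge\gamma+1\text{ outside }(-1,6)\big\}.
\]
When $\sup_I|B|\le M$, the path $\gamma+\chi+B$ is positive. Its law under $\qq_0$, restricted to that event, is absolutely continuous with respect to the law of $Z|_I$. So the first condition in $E_m$ has probability bounded away from zero. It forces $Z(6)\ge2(\gamma+1)$, after which $Z$ stays above $\gamma+1$ with probability at least $1/2$. The condition on $(-\infty,-1]$ is independent of these and has positive probability. Thus $\pp(E_m)\ge p_1>0$ for large $m$.

On $E_m$, suppose that $A_t$ occurs for $B=Z-\gamma-\chi$, and put $F=Z-\gamma-\eta$. By \eqref{local} and $\chi\ge0$, the function $v(y)=\int_t^y(y-r)F(r)dr$ is nonnegative on $[2,5]$. Its outward slopes at $2$ and $5$ are at least $H/2-2\gamma=2(\gamma+1)$. Outside $[2,5]$ we have $F\ge0$, except on $[-1,1]$, where $F\ge-\gamma-1$. So the outward slopes stay nonnegative, and $v\ge0$ on $\rr$. By Lemma \ref{lem:obst}(b), $t\notin D(Z,\gamma+\eta)$. By \eqref{local}, $Z(s)<\gamma-\eta$ for some $s\in(t,t+\eps)$. This proves the bound on $k_\eta$.

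With probability at least $p_1$, infinitely many $E_m$ occur. A subsequence of the corresponding $\mu_m$ then converges weakly to some $\mu\neq0$, and $\mathcal E_{e_i}(\mu)\le C_i$ by lower semicontinuity. Each point of its support is a limit both of points $t\notin D(Z,\gamma)$ and of points $s\in D(Z,\gamma)$. So $\mu$ is carried by $\partial D(Z,\gamma)$, and Frostman's energy criterion gives $\dim_H\partial D(Z,\gamma)\ge d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fractal}}

The bounds on $d$ are those of Lemma \ref{lem:pers}. Write $\Gamma=\Gamma(Z)$. By \eqref{scaling} and Lemma \ref{lem:equiv}, Lemma \ref{lem:upper} also holds for $S_\eta(Z,\Gamma)$.

\emph{Part (a).} Let $t\in\partial D(Z)$. By Lemma \ref{lem:obst}(a), $Z(t)\ge\Gamma$. If $Z(t)>\Gamma$, some neighbourhood of $t$ contains no whole component, so $t$ is an endpoint of a component. Hence $\partial D(Z)\setminus S_0(Z,\Gamma)$ is countable. Since $S_0\subset S_\eta$, Lemma \ref{lem:upper} gives $\dim_H\partial D(Z)\le d$. Lemmas \ref{lem:lower} and \ref{lem:equiv} give equality with positive probability. The last claim follows from Lemma \ref{lem:support}.

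\emph{Part (b), lower bounds.} We work on the event of Proposition \ref{prop:coupling}, whose probability is as close to one as we wish. There $K_N$ is the number of components of $D(\tilde z)$. The bound on $\pp(K_N=1)$ follows from Lemma \ref{lem:support}.

Put $\eta=2\eta_N=n^{-1/2+o(1)}$. By \eqref{sandwich}, the points $t_i$ in the definition of $k_\eta(Z,\Gamma)$ lie outside $D(\tilde z)$, and the points $s_i$ lie inside. So $K_N\ge k_{\eta/\Gamma}(Z^\Gamma,1)$. Let $\delta$ be small, let $\gamma$ be as in Lemma \ref{lem:lower}, and let $\eta'$ be the power of $2$ in $[\eta^{1-\delta},2\eta^{1-\delta})$. Then w.h.p.\ $\eta/\Gamma\le\eta'/\gamma$, and hence $K_N\ge k_{\eta'/\gamma}(Z^\Gamma,1)$.

By Lemma \ref{lem:lower} and \eqref{scaling}, the set of paths $z$ with $k_{\eta'/\gamma}(z,1)\ge(\eta')^{-2d+\delta}$ has probability at least $p_1$ under the law of $Z$. By Lemma \ref{lem:equiv}, its probability under the law of $Z^\Gamma$ is at least a positive constant depending only on $p_1$. Since $\delta$ is arbitrary, the lower bound follows.

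\emph{Part (b), upper bound.} Fix a small $\delta>0$. Below, $r_0$ and the implicit constants depend only on $\delta$ and on $Z$, whose law does not depend on $N$. All components lie in the bounded set $D(Z,\Gamma+1)$.

Let $t$ be the left endpoint of a component of length at most $r$, where $\eta^2\le r\le r_0$. By \eqref{sandwich}, $t\notin D(Z,\Gamma-\eta)$, so $Z(t)\ge\Gamma-\eta$. By Lemma \ref{lem:obst}(a), the component contains a point where $Z<\Gamma+\eta$. If $r_0$ is small, H\"older continuity then gives $t\in S_{\eta''}(Z,\Gamma)$ with $\eta''=2r^{1/2-\delta}$. By Lemma \ref{lem:upper}, all such endpoints are covered by $O(r^{-d-3\delta})$ intervals of length $r$.

Consequently $O(r^{-d-3\delta})$ components have length in $(r/2,r]$. Sum over $r=2^i\eta^2\le r_0$, and add the $O(1)$ components longer than $r_0/2$. This shows that $O(\eta^{-2d-6\delta})$ components are longer than $\eta^2$.

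The remaining components lie in $O(\eta^{-2d-6\delta})$ intervals of length $2\eta^2$. In the original variable these intervals have length $2\eta^2\ell=8N^{-1}\log^4N$. By \eqref{count}, w.h.p.\ each contains $O(N^\kappa)$ reservation spreads, for any fixed $\kappa>0$. By Proposition \ref{prop:strategy}(b), each therefore contains $O(N^\kappa)$ components. Altogether $K_N=O(N^\kappa\eta^{-2d-6\delta})$. Since $n\ge N^{2\delta_0/5}$ and $\kappa,\delta$ are arbitrary, the proof is complete.\qed

\section{Conclusions}\label{sec:concl}

We replaced the linear market share of \cite{Basei} by $N$ customers with independent uniform reservation spreads, known to the retailer. The fourth-root law holds when $c\to0$ and $N$ is much larger than $c^{-3/4}$. For smaller costs, the relevant shape of the payoff is first a Bessel path and then a single tooth, and the exponent becomes $2/5$ and then $1/3$. In the middle regime the continuation region can break into a polynomial number of intervals, with an exponent fixed by the persistence of twice-integrated Brownian motion.

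Some questions remain. We have not described the transitions at $c\asymp N^{-4/3}$ and $c=N^{-3+o(1)}$. We have shown that $D(Z)$ is an interval with positive probability and has a boundary of dimension $d$ with positive probability. We expect that almost surely it either has finitely many components or has a boundary of dimension $d$, but we have not proved this. Finally, a retailer who must learn the reservation spreads from his sales faces a different problem, to which our results do not directly apply.

\end{document}
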